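\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\MRCA}{\operatorname{MRCA}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\E}{\mathbb E}

\title[Log-det distance without reversibility or a clock]{Species tree inference from the log-det distance without time-reversibility or a molecular clock}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Allman, Long, and Rhodes proved that log-det distances identify an ultrametric species tree under mixtures of time-reversible substitution processes on coalescent gene trees. We remove the assumptions of reversibility and stationarity, and determine how far the clock assumption can be relaxed. For mixtures of arbitrary lineage-dependent Markov processes on a tree of bounded depth, log-det distances identify the unrooted species tree whenever its shortest internal edge exceeds a constant times $\delta\eta$. Here $\delta$ measures how much the mixture classes differ, and $\eta$ measures how much their departures from a clock differ. This threshold is sharp up to a constant factor: below it, distinct species trees can produce identical distributions of DNA site patterns.
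\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This paper shows that the log-det distance on concatenated genomic sequences gives consistent inference of a species tree topology with no assumption of time-reversibility, and determines how large a violation of the molecular clock it tolerates. We work with the multispecies coalescent and a mixture of any number of site classes. Each class has its own population sizes and its own rate matrices, which may change over time and from one edge of the species tree to another.

The results are expressed through three quantities: the length $f$ of the shortest internal edge, in substitution units; the variability $\delta$ of the process across classes; and the variability $\eta$, across classes, of the differences between lineages. If every class obeys a clock, or if there is only one class, then $\eta=0$. When $\eta=0$ we prove that expected log-det distances fit the species tree exactly, and that under a clock they also determine its root (Theorem \ref{thm:exact}). In general, Neighbor Joining on log-det distances recovers the unrooted tree provided
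$$f>C\delta\eta,$$
and $O(f^{-2}\log n)$ loci then suffice for $n$ taxa (Theorem \ref{thm:main} and Corollary \ref{cor:nj}). The constant depends only on the number of bases and on bounds for the depth of the tree and the base frequencies. Conversely, when $f$ is a small multiple of $\delta\eta$, two different trees can give the same full site pattern distribution (Theorem \ref{thm:sharp}). In this worst-case sense, no method based on site pattern frequencies tolerates more heterogeneity than log-det does, beyond a constant factor.

Our starting point is the idea of Allman, Long, and Rhodes \cite{ALR19} of comparing pattern frequency matrices as quadratic forms, since such comparisons survive mixing. They obtain the comparison by diagonalizing all Markov matrices of a class simultaneously, which is where a single reversible rate matrix is needed. We use instead the classical formula for the growth of the variance of a martingale of a Markov chain, which holds for arbitrary rates. We then factor each frequency matrix into a part belonging to an ancestral node and two parts belonging to the taxa. The determinant separates these factors, and the error caused by mixing consists of their covariances. This explains why the threshold is a product.

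\smallskip

The log-det distance was introduced for a single Markov process on a single gene tree \cite{Steel94,Lockhart94,Lake94}. Dasarathy, Nowak, and Roch \cite{DNR15} showed that Jukes--Cantor distances on concatenated genes recover a species tree under the coalescent, with or without a clock. They bounded the number of loci required, and raised the question of mutation rates that differ among genes. The main theorem of \cite{ALR19} allows a mixture of general time-reversible (GTR) processes, each with a time-dependent scalar rate, on an ultrametric species tree. For non-ultrametric trees that paper proves consistency for one GTR class, and gives a 2-class example of failure. It leaves open the effect of dropping reversibility. Its approach has since been extended to species networks \cite{ABR22,RBXA}, still with reversible processes and ultrametricity.

A second line of work uses ranks and symmetries of the joint distribution at three or more taxa \cite{CK15,LK19,ALR23}. The exchangeable models of \cite{ALR23} are very broad, and our case $\eta=0$ is similar in spirit to the extended exchangeable model defined there. Those results give identifiability for generic parameters. Ours hold at every parameter value meeting a stated condition, and use only pairwise distances.

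On the negative side, uncorrected rate variation is known to mislead distance methods \cite{SIR04}, and without a clock a mixture on one tree can mimic a process on another \cite{SSH94,MS07,SV07}. Our construction borrows from \v Stefankovi\v c and Vigoda \cite{SV07} the device of making a Kimura 3-parameter mixture invariant under an exchange of two leaves. What is new is that the construction includes the coalescent and meets the positive result at every scale of $\delta$ and $\eta$.

\medskip

Section \ref{sec:defs} defines the model. Section \ref{sec:alg} records two determinant inequalities, and Section \ref{sec:freq} analyzes a single class. Section \ref{sec:exact} treats the case $\eta=0$, and Section \ref{sec:random} extends it to rate matrices that evolve randomly along the species tree. Section \ref{sec:main} proves the general threshold, Section \ref{sec:sharp} shows that it is sharp, and Section \ref{sec:disc} discusses the scope of the results.

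\section{Definitions and basic lemmas}\label{sec:defs}

Let $\sigma$ be a rooted binary species tree on $n$ taxa, with root $\rho$. Time runs into the past. A node $v$ lies at time $t_v$, the leaves lie at time $0$, and all edges have positive duration. Each edge is a population, and a further population occupies $[t_\rho,\infty)$. The \emph{ancestral line} of $v$ is the sequence of populations above $v$.

Placing the leaves at time $0$ does not impose a clock, because rates will be arbitrary on each edge. We sample one lineage per taxon, so no coalescence occurs on pendant edges. A non-ultrametric tree can therefore be put in this form by stretching its pendant edges and slowing their substitution processes by the same factors.

We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms. For symmetric matrices, $A\succeq B$ and $A\succ B$ mean that $A-B$ is positive semidefinite and positive definite, respectively.

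\subsection{Coalescent process}

Gene trees arise from the multispecies coalescent \cite{RY03}, in which each pair of lineages in population $e$ at time $t$ coalesces at rate $1/N_e(t)>0$. We assume $1/N_e$ is integrable on bounded intervals, and has infinite integral above the root. Let $N_v(t)$ be the population size along the ancestral line of an internal node $v$. Two lineages entering this line at $v$ are still distinct at time $t\ge t_v$ with probability
$$p_v(t)=\exp\left(-\int_{t_v}^t \frac{ds}{N_v(s)}\right).$$
Set $p_v(t)=1$ for $t<t_v$. The coalescence time has density $-p_v'$, and $p_v(\infty)=0$.

\begin{lemma}\label{lem:coal}
Let $u$ be the parent of an internal node $v$. Then $p_u(t)>p_v(t)$ for all $t>t_v$. If $N_v$ is constant and $t_*\ge t_u$, then
$$(t_u-t_v)(1-p_u(t_*))\le \int_{t_v}^{t_*}(p_u-p_v)\,dt\le t_u-t_v.$$
\end{lemma}
\begin{proof}
For $t_v<t\le t_u$ we have $p_v(t)<1=p_u(t)$, and for $t>t_u$ we have $p_v(t)=p_v(t_u)p_u(t)<p_u(t)$. If $N_v$ is constant and $\tau=t_u-t_v$, then $p_u(t)=p_v(t-\tau)$. The integral thus equals $\tau-\int_{t_*-\tau}^{t_*}p_v\,dt$, and on this last interval $0\le p_v\le p_u(t_*)$.
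\end{proof}

\subsection{Substitution model}

Each population $e$ has a $k\times k$ rate matrix $Q_e(t)$, integrable on bounded intervals. We require only that its off-diagonal entries be non-negative and its rows sum to $0$. Let $Q_v(t)$ be the rate matrix along the ancestral line of a node $v$. For $t\ge s\ge t_v$, the Markov matrix $M_v(t,s)$ for a lineage descending this line from time $t$ to time $s$ solves
$$\partial_tM_v(t,s)=Q_v(t)M_v(t,s),\qquad M_v(s,s)=I.$$
Differential equations are understood to hold almost everywhere, for absolutely continuous functions. If $u$ is ancestral or equal to $v$, write $M_{uv}=M_v(t_u,t_v)$, so that $M_{\rho v}=M_{\rho u}M_{uv}$.

\begin{lemma}\label{lem:markov}
The matrix $M=M_v(t,s)$ is invertible, and both $\|M\|$ and $\|M^{-1}\|$ are at most $\exp\int_s^t\|Q_v\|$.
\end{lemma}
\begin{proof}
Liouville's formula gives $\det M=\exp\int_s^t\tr Q_v>0$. The bounds follow from Gr\"onwall's inequality applied to $\partial_tM=Q_vM$ and $\partial_tM^{-1}=-M^{-1}Q_v$.
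\end{proof}

Above the root we specify base distributions $\pi(t)$ with positive entries, subject to the consistency condition $\pi(s)=\pi(t)M_\rho(t,s)$. A gene tree whose root lies at time $t$ draws its root base from $\pi(t)$, and the bases then evolve independently on its branches. Along the ancestral line of $v$ the base distribution $\pi_v(t)$ satisfies
\begin{equation}\label{eq:pi}
\pi_v'(t)=-\pi_v(t)Q_v(t).
\end{equation}
It is positive, since a base has positive probability of not changing. The substitution rate along the line is
$$\nu_v(t)=\sum_{i\ne j}\pi_v(t)_i\,Q_v(t)_{ij}.$$
Finally, for an internal node $v$ put
\begin{equation}\label{eq:K}
\Phi_v(t)=M_v(t,t_v)^T\diag(\pi_v(t))\,M_v(t,t_v),\qquad
K_v=-\int_{t_v}^\infty\Phi_v(t)\,p_v'(t)\,dt.
\end{equation}
Thus $K_v$ is the joint distribution of the bases of two lineages sampled at $v$, and $\Phi_v(t)$ is that distribution given coalescence at time $t$.

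\subsection{General mixtures of coalescent mixtures}

A \emph{class} is a choice of $\{N_e\}$, $\{Q_e\}$, and $\pi$. Our model consists of the species tree and a probability distribution on classes, which need not have finite support. A site draws a class, then a gene tree, then its bases. We write $\E A$ or $\bar A$ for the average over classes of a quantity $A$, all such quantities being assumed measurable, and set
$$\sd(A)=\big(\E\|A-\bar A\|_F^2\big)^{1/2}.$$

The mixture is \emph{clocklike} if, in every class, $Q_e(t)$ depends on $t$ but not on $e$. The model of the main theorem of \cite{ALR19} is the clocklike case with finitely many classes, common population sizes, and $Q_e(t)=\mu(t)Q$ for a positive function $\mu$ and a nonzero GTR matrix $Q$ at stationarity.

The difference between the lineages of taxa $a$ and $b$, within one class, is described by the \emph{contrast} $M_{\rho a}^{-1}M_{\rho b}$. Define
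$$\delta=\max\Big\{\max_v\sd(M_{\rho v}),\ \max_{v\text{ internal}}\sd(K_v)\Big\},\qquad
\eta=\max_{a,b}\sd\big(M_{\rho a}^{-1}M_{\rho b}\big).$$
So $\eta=0$ means that each contrast is the same in almost every class. The contrasts may still be far from the identity.

For an internal node $v$ with parent $u$, and $t_\rho<t_*\le\infty$, the \emph{effective length} of the edge above $v$ is
$$f_v(t_*)=\E\int_{t_v}^{t_*}(p_u-p_v)\,\nu_v\,dt.$$
This is the expected number of extra substitutions per lineage, counted back to time $t_*$, that occur when two lineages first share a population at $u$ rather than at $v$. If the population size and $\nu_v=\nu$ are constant, Lemma \ref{lem:coal} gives $f_v(\infty)=\nu(t_u-t_v)$, the usual length in substitution units.

The model is \emph{nondegenerate} if all $f_v(\infty)>0$. By Lemma \ref{lem:coal}, this says only that substitutions have positive probability somewhere above each internal node $v\neq\rho$.

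\subsection{Log-det distance}

Let $F_{ab}$ be the joint distribution of the bases at taxa $a\ne b$, and let $g_a$ be the product of the $k$ base frequencies at $a$. The expected log-det distance is
$$d_{LD}(a,b)=-\frac1k\Big(\ln|\det F_{ab}|-\frac12\ln(g_ag_b)\Big),$$
and the empirical distance is given by the same formula with observed frequencies. The lineages of $a$ and $b$ evolve independently below $v=\MRCA(a,b)$, given the class, so
\begin{equation}\label{eq:F}
F_{ab}=\E\big[M_{va}^TK_vM_{vb}\big].
\end{equation}

\subsection{Identifiability and inference}\label{subsec:id}

We say a function $d$ on pairs of distinct taxa \emph{fits} $\sigma$ if
\begin{equation}\label{eq:fit}
d(a,b)=x_a+x_b+h_{\MRCA(a,b)}
\end{equation}
for real numbers $x_a,h_v$ with $h_u>h_v$ whenever $u$ is the parent of an internal node $v$. Such a $d$ is the path length function obtained by giving the internal edge $uv$ length $(h_u-h_v)/2$, and the pendant edge $va$ length $x_a+h_v/2$. Since internal lengths are positive, the 4-point condition recovers the unrooted topology from $d$. If the $x_a$ are all equal, then $d(a,b)<d(a,c)=d(b,c)$ for each displayed rooted triple $((a,b),c)$, so $d$ determines the rooted topology \cite{SempleSteel}.

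We also use Atteson's theorem \cite{Atteson}: if each input distance differs from the path metric of a binary tree by less than half the shortest edge length, then Neighbor Joining returns that tree. Adding a constant to all distances lengthens the pendant edges without changing the topology that Neighbor Joining returns, so only internal edges need be considered.

\section{An algebraic lemma}\label{sec:alg}

Both parts of the next lemma are standard. The first is a quantitative form of \cite[Lemma 4]{ALR19}.

\begin{lemma}\label{lem:det}
Let $A$ and $B$ be real $k\times k$ matrices.
\begin{enumerate}
\item If $A\succeq B\succ0$, then $\ln\det A-\ln\det B\ge \tr(A-B)/\|A\|$. In particular, $\det A>\det B$ unless $A=B$.
\item If $B$ is invertible and $r=\|B^{-1}\|\,\|A-B\|\le 1/2$, then $A$ is invertible and
$\big|\ln|\det A|-\ln|\det B|\big|\le 2kr$.
\end{enumerate}
\end{lemma}
\begin{proof}
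For (1), apply $-\ln\lambda\ge1-\lambda$ to the eigenvalues of $A^{-1/2}BA^{-1/2}$. This gives $\ln\det A-\ln\det B\ge\tr(A^{-1}(A-B))$, and the claim follows from $A^{-1}\succeq I/\|A\|$ and $A-B\succeq0$. For (2), the singular values of $B^{-1}A=I+B^{-1}(A-B)$ lie in $[1-r,1+r]$, so their logarithms have absolute value at most $2r$.
\end{proof}

\section{Expected pattern frequency matrices without reversibility}\label{sec:freq}

Throughout this section one class is fixed. We first compare two lineages that may coalesce anywhere above $v$ with two that must wait until its parent.

\begin{lemma}\label{lem:gap}
For each internal node $v$ we have $K_v\succ0$. If $v$ has parent $u$, then
\begin{equation}\label{eq:G}
G_v:=K_v-M_{uv}^TK_uM_{uv}=\int_{t_v}^\infty\big(p_u(t)-p_v(t)\big)\,M_v(t,t_v)^T\,\Gamma_v(t)\,M_v(t,t_v)\,dt,
\end{equation}
where $\Gamma_v(t)$ is the symmetric matrix with quadratic form
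\begin{equation}\label{eq:Gamma}
y^T\Gamma_v(t)\,y=\sum_{i\ne j}\pi_v(t)_i\,Q_v(t)_{ij}\,(y_i-y_j)^2.
\end{equation}
In particular $\Gamma_v\succeq0$, $\tr\Gamma_v=2\nu_v$, and $G_v\succeq0$. Moreover, $G_v=0$ only if $\nu_v=0$ almost everywhere.
\end{lemma}
\begin{proof}
Each $\Phi_v(t)$ is positive definite, by Lemma \ref{lem:markov} and the positivity of $\pi_v$. Hence so is $K_v$.

Write $M=M_v(t,t_v)$, $Q=Q_v(t)$, and $D=\diag(\pi_v(t))$. Differentiating and using \eqref{eq:pi},
$$\Phi_v'=-M^T\Gamma_vM,\qquad\text{where}\quad\Gamma_v=\diag(\pi_vQ)-DQ-Q^TD.$$
The quadratic form of $\Gamma_v$ is $\sum_{i,j}(\pi_v)_iQ_{ij}(y_j^2-2y_iy_j)$. Since the rows of $Q$ sum to zero, we may add $y_i^2$ inside the parentheses, which gives \eqref{eq:Gamma}. Summing \eqref{eq:Gamma} over the standard basis vectors gives the trace.

For $t\ge t_u$ we have $\Phi_v(t)=M_{uv}^T\Phi_u(t)M_{uv}$, while $p_u'=0$ before $t_u$. Thus $M_{uv}^TK_uM_{uv}=-\int_{t_v}^\infty\Phi_vp_u'\,dt$, and
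$$G_v=\int_{t_v}^\infty\Phi_v\,(p_u-p_v)'\,dt=-\int_{t_v}^\infty\Phi_v'\,(p_u-p_v)\,dt.$$
There are no boundary terms, because $\Phi_v$ is bounded and $p_u-p_v$ vanishes at $t_v$ and at $\infty$. This proves \eqref{eq:G}. The remaining claims follow from $p_u>p_v$ and the invertibility of $M$.
\end{proof}

\begin{remark}
The number $y^T\Phi_v(t)y$ is the second moment of the best prediction of $y$ at the base of a lineage at $v$, given its ancestor's base at time $t$. These predictions form a martingale, and \eqref{eq:Gamma} is the familiar expression for the rate at which its variance accumulates. A more recent ancestor is a better predictor whether or not the process is reversible.
\end{remark}

Next we put all nodes in common coordinates. Fix a reference taxon $o$, and for taxa $a$ and internal nodes $v$ define
\begin{equation}\label{eq:RWS}
R_a=M_{\rho o}^{-1}M_{\rho a},\qquad W_v=M_{\rho v}^{-1}M_{\rho o},\qquad S_v=W_v^TK_vW_v.
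\end{equation}
These matrices may have negative entries.

\begin{lemma}\label{lem:factor}
Each $S_v$ is positive definite. If $v=\MRCA(a,b)$, then
$$M_{va}^TK_vM_{vb}=R_a^TS_vR_b.$$
If $u$ is the parent of an internal node $v$, then $S_v-S_u=W_v^TG_vW_v\succeq0$.
\end{lemma}
\begin{proof}
The matrix $W_v$ is invertible. From $M_{\rho a}=M_{\rho v}M_{va}$ we get $M_{va}=W_vR_a$, and from $M_{\rho v}=M_{\rho u}M_{uv}$ we get $W_u=M_{uv}W_v$. Substitute these and apply Lemma \ref{lem:gap}.
\end{proof}

\section{Main result for clocks and shared lineage effects}\label{sec:exact}

The first theorem needs no bounds on rates, population sizes, or the depth of the tree.

\begin{thm}\label{thm:exact}
For any nondegenerate mixture with $\eta=0$, the expected log-det distance fits $\sigma$, and so identifies the unrooted species tree topology. For any nondegenerate clocklike mixture it identifies the rooted topology.
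\end{thm}
\begin{proof}
Since $\eta=0$, the $R_a$ are the same in almost every class. By Lemma \ref{lem:factor}, $R_a^TS_vR_b$ is a probability array for $v=\MRCA(a,b)$, so $S_v$ is bounded and $\bar S_v\succ0$ is defined. Equation \eqref{eq:F} becomes
$$F_{ab}=\bar R_a^T\bar S_v\bar R_b.$$
Hence $d_{LD}$ has the form \eqref{eq:fit}, with
\begin{equation}\label{eq:xh}
x_a=-\frac1k\ln|\det\bar R_a|+\frac1{2k}\ln g_a,\qquad h_v=-\frac1k\ln\det\bar S_v.
\end{equation}
If $u$ is the parent of $v$, then $\bar S_v-\bar S_u=\E[W_v^TG_vW_v]\succeq0$. By nondegeneracy and Lemma \ref{lem:gap}, $G_v\ne0$ with positive probability, so this difference is nonzero. Lemma \ref{lem:det}(1) gives $h_u>h_v$.

In a clocklike mixture all contrasts equal $I$. Then every $F_{ab}=\bar S_v$ is symmetric, so $g_a=g_b$, and the $x_a$ are all equal.
\end{proof}

The clocklike case contains the main theorem of \cite{ALR19} (Theorem 8 there). The case of one class contains its Theorem 12, with arbitrary rate matrices on the edges in place of multiples of one GTR matrix.

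The observed bases need not even evolve as a Markov process. In covarion and codon models, for instance, they are a function of a larger hidden state.

\begin{cor}\label{cor:hidden}
Consider a clocklike mixture on $k'$ states, observed through a fixed map onto $k\ge2$ bases. Suppose that for each internal $v\ne\rho$, with positive probability, $Q_v(t)$ is irreducible on a set of times of positive measure. Then the expected log-det distances of the observed bases identify the rooted species tree topology.
\end{cor}
\begin{proof}
Let $J$ be the $k'\times k$ zero-one matrix of the map, which has rank $k$. The observed arrays are $J^T\bar S_vJ\succ0$, and $J^T(\bar S_v-\bar S_u)J\succeq0$. As in Theorem \ref{thm:exact}, it suffices to show this difference is nonzero. Take a nonconstant $y\in\mathbb R^k$. The matrix $M_v(t,t_v)W_v$ is invertible and fixes constant vectors, so $M_v(t,t_v)W_vJy$ is nonconstant. When $Q_v(t)$ is irreducible, the form \eqref{eq:Gamma} is positive on nonconstant vectors. Now \eqref{eq:G} gives $y^TJ^T(\bar S_v-\bar S_u)Jy>0$.
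\end{proof}

\section{Random variation of rate matrices across lineages}\label{sec:random}

In relaxed clock models, the rates at a site change randomly along the species tree. Each realization is a class in our sense, and $\eta$ may be large. The log-det distance still fits the tree exactly if the contrasts are constant in conditional mean.

For each internal node $v$, let $\mathcal F_v$ be a $\sigma$-field on the probability space of classes, representing what has been determined by the time the process reaches $v$. We require that $N_v,Q_v,\pi_v$ be $\mathcal F_v$-measurable, and that $\mathcal F_u\subseteq\mathcal F_v$ when $u$ is the parent of $v$. In this section only, $W_v$ and $R_a$ are specified by the hypotheses below instead of by \eqref{eq:RWS}.

\begin{thm}\label{thm:random}
Suppose a nondegenerate mixture satisfies the following.
\begin{enumerate}
\item If $v=\MRCA(a,b)$, then $M_{va}$ and $M_{vb}$ are independent given $\mathcal F_v$.
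\item There are nonrandom invertible matrices $R_a$, and almost surely invertible matrices $W_v$, such that $\E[M_{va}\mid\mathcal F_v]=W_vR_a$ for every taxon $a$ below $v$.
\end{enumerate}
Then the expected log-det distance fits $\sigma$. If all $R_a=I$, it identifies the rooted topology.
\end{thm}
\begin{proof}
By (2), $W_v$ is bounded and $\mathcal F_v$-measurable. Conditioning on $\mathcal F_v$ in \eqref{eq:F} gives $F_{ab}=R_a^T\bar S_vR_b$, where $\bar S_v=\E[W_v^TK_vW_v]\succ0$.

Let $u$ be the parent of $v$ and put $Y=M_{uv}W_v$. For a taxon $a$ below $v$ we have $YR_a=\E[M_{ua}\mid\mathcal F_v]$, so $\E[Y\mid\mathcal F_u]=W_u$. As $K_u$ is $\mathcal F_u$-measurable,
\begin{align*}
\bar S_v-\bar S_u&=\E[W_v^TG_vW_v]+\E[Y^TK_uY]-\E[W_u^TK_uW_u]\\
&=\E[W_v^TG_vW_v]+\E[(Y-W_u)^TK_u(Y-W_u)].
\end{align*}
Both terms are positive semidefinite and the first is nonzero. The proof concludes as for Theorem \ref{thm:exact}.
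\end{proof}

\begin{ex}
Let a Markov process $Z$ run down the species tree with the same transition law in all lineages, continuing independently in the two daughters at each speciation. Let $Q_e(t)$ and $N_e(t)$ be fixed functions of $t$ and $Z_e(t)$. This describes autocorrelated rates and drifting compositional biases. With $\mathcal F_v$ generated by the history of the ancestral line of $v$, the hypotheses hold with $R_a=I$, provided the $W_v$ are invertible.

Invertibility is automatic if $Q_e(t)=\mu_e(t)Q$ for a GTR matrix $Q$ drawn once per site, since $W_v$ is then an average of matrices $\exp(sQ)$ and has positive eigenvalues. It also holds if the diagonal entries of all $M_{va}$ exceed $1/2$, since $W_v$ is then strictly diagonally dominant.
\end{ex}

\section{Main result for non-ultrametric trees and arbitrary lineage effects}\label{sec:main}

Some restriction is needed once $\eta>0$, as \cite[Example 11]{ALR19} shows. To state it, we bound the depth of the tree. Call a mixture \emph{$(H,\beta)$-bounded}, for $H,\beta>0$, if there is a finite time $t_*>t_\rho$ such that in every class
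\begin{enumerate}
\item $\int_0^{t_*}\|Q_a(t)\|\,dt\le H$ for each taxon $a$,
\item the entries of $\pi(t)$ are at least $\beta$ for $t_\rho\le t\le t_*$, and
\item $p_\rho(t_*)\le1/2$.
\end{enumerate}
We fix such a $t_*$ and write $f_v=f_v(t_*)$ and $f=\min_vf_v$. When the population size and substitution rate are constant, Lemma \ref{lem:coal} shows that $f_v$ is within a factor $2$ of the usual edge length. In all cases $f\le H$, because $\nu_v\le\|Q_v\|$.

\begin{thm}\label{thm:main}
There is a constant $C_1=C_1(k,H,\beta)$ with the following property. For every $(H,\beta)$-bounded mixture with $\delta\eta\le1/C_1$, there are numbers $x_a,h_v$ such that
$$\big|d_{LD}(a,b)-x_a-x_b-h_{\MRCA(a,b)}\big|\le C_1\delta\eta$$
for all taxa $a\ne b$, and $h_u-h_v\ge f_v/C_1$ whenever $u$ is the parent of an internal node $v$.
\end{thm}
\begin{proof}
We use the matrices \eqref{eq:RWS} and the numbers \eqref{eq:xh}. Let $L=e^H$, and let $C$ denote constants depending only on $k,H,\beta$. Since $\|K_v\|\le1$, Lemma \ref{lem:markov} gives
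$$\|R_a^{\pm1}\|\le L^2,\qquad\|W_v^{\pm1}\|\le L^2,\qquad\|S_v\|\le L^4.$$
If $A'$ is an independent copy of $A$, then $2\sd(A)^2=\E\|A-A'\|_F^2$. It follows that
$$\sd(AB)\le\sup\|A\|\,\sd(B)+\sup\|B\|\,\sd(A),\qquad\sd(A^{-1})\le\sup\|A^{-1}\|^2\sd(A),$$
with suprema over classes. Applied to $S_v$ and to the contrasts, these rules give
\begin{equation}\label{eq:sd}
\sd(S_v)\le C\delta,\qquad\sd(R_a)\le\eta\le C\delta.
\end{equation}

For $v=\MRCA(a,b)$, we compare $F_{ab}=\E[R_a^TS_vR_b]$ with $B_{ab}=\bar R_a^T\bar S_v\bar R_b$. Put $\tilde R_a=R_a-\bar R_a$ and $\tilde S_v=S_v-\bar S_v$. These have mean zero, so
$$F_{ab}-B_{ab}=\E[\tilde R_a^T\tilde S_v]\,\bar R_b+\bar R_a^T\,\E[\tilde S_v\tilde R_b]+\E[\tilde R_a^TS_v\tilde R_b].$$
By the Cauchy--Schwarz inequality and \eqref{eq:sd},
\begin{equation}\label{eq:cov}
\|F_{ab}-B_{ab}\|\le2L^2\eta\,\sd(S_v)+L^4\eta^2\le C\delta\eta.
\end{equation}

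Next we bound $B_{ab}^{-1}$. By Lemma \ref{lem:factor} and conditions (1)--(3),
$$S_v\succeq S_\rho=-\int_{t_\rho}^\infty M_o(t,0)^T\diag(\pi(t))M_o(t,0)\,p_\rho'(t)\,dt\succeq\frac{\beta}{2L^2}I,$$
where we kept only the part of the integral with $t\le t_*$. For every class, the least singular value of $\bar R_a$ is at least $L^{-2}-\|\tilde R_a\|$. Averaging shows it is at least $L^{-2}-\eta$. Since $\eta^2\le C\delta\eta\le C/C_1$, this is at least $L^{-2}/2$ when $C_1$ is large. Therefore
\begin{equation}\label{eq:inv}
\|B_{ab}^{-1}\|\le8L^6/\beta.
\end{equation}
For large $C_1$, equations \eqref{eq:cov} and \eqref{eq:inv} allow us to apply Lemma \ref{lem:det}(2), which gives
$$\big|d_{LD}(a,b)-x_a-x_b-h_v\big|=\frac1k\big|\ln|\det F_{ab}|-\ln|\det B_{ab}|\big|\le C\delta\eta.$$

Finally, let $u$ be the parent of $v$. For $t_v\le t\le t_*$, the matrix $U=M_v(t,t_v)W_v$ has $\|U^{-1}\|\le L^3$. Thus $\tr(U^T\Gamma_vU)\ge L^{-6}\tr\Gamma_v=2L^{-6}\nu_v$. By Lemmas \ref{lem:gap} and \ref{lem:factor}, $\tr(\bar S_v-\bar S_u)\ge2L^{-6}f_v$. Lemma \ref{lem:det}(1) now gives $h_u-h_v\ge2f_v/(kL^{10})$.
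\end{proof}

For finite data, suppose there are $m$ independent loci, and each site has the distribution given by the model. Sites within a locus may be arbitrarily dependent. Let $\hat F_{ab}$ be the average over loci of their relative pattern frequency arrays. For loci of equal length, this is the array of the concatenated alignment.

\begin{cor}\label{cor:nj}
There is a constant $C_2=C_2(k,H,\beta)$ such that, for every $(H,\beta)$-bounded mixture on $n\ge4$ taxa with
$$f>C_2\,\delta\eta,$$
Neighbor Joining applied to the expected log-det distances returns the unrooted species tree topology. For $0<\alpha<1$, it does so from the empirical distances with probability at least $1-\alpha$, provided $m\ge C_2f^{-2}\ln(n/\alpha)$.
\end{cor}
\begin{proof}
Since $\delta\eta<f/C_2\le H/C_2$, Theorem \ref{thm:main} applies when $C_2$ is large. It gives a function fitting $\sigma$ whose internal edges have length at least $f/(2C_1)$. This function differs from $d_{LD}$ by less than $f/(4C_1)$ if $C_2\ge4C_1^2$, so Atteson's theorem proves the first claim.

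Each entry of $\hat F_{ab}$ is an average of $m$ independent variables in $[0,1]$. By Hoeffding's inequality and a union bound, all $\|\hat F_{ab}-F_{ab}\|\le\varepsilon$ except with probability at most $n^2k^2\exp(-2m\varepsilon^2/k^2)$. Take $\varepsilon$ to be a sufficiently small constant multiple of $f$. On this event, \eqref{eq:cov}, \eqref{eq:inv}, and Lemma \ref{lem:det}(2) show that $\hat F_{ab}$ is invertible, so its row and column sums are positive. They also show that the empirical distances are within $C(\delta\eta+\varepsilon)<f/(4C_1)$ of the function \eqref{eq:fit}, once $g_a$ is replaced by its empirical value in \eqref{eq:xh}. That replacement affects only pendant edges, so Atteson's theorem applies again. For large $C_2$, the stated $m$ makes the exceptional probability at most $\alpha$.
\end{proof}

\begin{ex}\label{ex:nonultra}
Consider a non-ultrametric species tree whose root-to-leaf lengths $\tau_a$, in generations, are at most $\tau$ and differ by at most $\Delta$. Suppose the population functions are shared by all classes and bounded by $N$. Let each class have a constant rate matrix $Q$ with stationary distribution $\pi$, and let the mixture be $(H,\beta)$-bounded. This is the setting of the counterexample in \cite{ALR19}.

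Markov matrices have spectral norm at most $\sqrt k$, so the identity
$$e^{tQ}-e^{tQ'}=\int_0^te^{sQ}(Q-Q')e^{(t-s)Q'}\,ds$$
gives $\sd(e^{tQ})\le kt\sd(Q)$ for $t\ge0$. The contrasts are $e^{(\tau_b-\tau_a)Q}$. Also, $K_v$ is the average of $(e^{tQ})^T\diag(\pi)e^{tQ}$ over a waiting time $t$ whose law is the same in all classes and has mean at most $N$. The rules for $\sd$ used above give
$$\eta\le C\Delta\sd(Q),\qquad\delta\le C\big(\sd(\pi)+(\tau+N)\sd(Q)\big).$$
Log-det inference is therefore consistent whenever
$$f>C\,\Delta\,\sd(Q)\,\big(\sd(\pi)+(\tau+N)\sd(Q)\big).$$
For variation of scalar rates across sites, the right side is proportional to $\Delta$ times the variance of the rates.
\end{ex}

\section{Non-identifiability below the threshold}\label{sec:sharp}

We now show that the product $\delta\eta$ cannot be replaced by anything of smaller order, even if the joint distribution at all taxa is available. Since $\eta\le C\delta$ by \eqref{eq:sd}, the range $\eta_0\le\delta_0$ below covers all cases up to constant factors.

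\begin{thm}\label{thm:sharp}
Let $k=4$. There is an absolute constant $c_0>0$ such that, for all $0<\eta_0\le\delta_0\le1$, there are $(5,1/4)$-bounded mixtures on the species trees $(((a,b),c),d)$ and $(((a,c),b),d)$ that have the same site pattern distribution, and that both satisfy
$$\delta\le\delta_0,\qquad\eta\le\eta_0,\qquad f\ge c_0\,\delta_0\eta_0.$$
Each has a constant population size and $16$ classes, with Kimura 3-parameter rate matrices whose off-diagonal entries are positive.
\end{thm}
\begin{proof}
It suffices to construct such a mixture on the first tree whose site pattern distribution is unchanged by exchanging $b$ and $c$. Relabeling then gives the second mixture.

\smallskip
\emph{The classes.} Identify the bases with the Klein group $\mathcal G=\{0,1,2,3\}$, in which $j+j=0$ and $1+2=3$. Identify $\mathcal G$ also with its group of characters. A Kimura 3-parameter rate matrix is symmetric, with the characters as eigenvectors and eigenvalues $0,-\lambda_1,-\lambda_2,-\lambda_3$. Its off-diagonal entries are $(\lambda_i+\lambda_j-\lambda_l)/4$ for $\{i,j,l\}=\{1,2,3\}$, which are positive if all $\lambda_j\in[3/4,5/4]$. All base distributions will be uniform.

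Let $\theta,\tau,N\in(0,1]$. Place the internal nodes at times $2-\tau$, $2$, and $3$, and give all populations size $N$. A class is specified by four independent uniform signs $\xi,\zeta_1,\zeta_2,\zeta_3$. Begin with the clocklike rates
$$\lambda_j(t)=\begin{cases}1+\theta\xi&\text{if }0\le t<1,\\1+\theta\zeta_j&\text{if }2\le t<3,\\1&\text{otherwise.}\end{cases}$$
Then, on the pendant edge to $b$ only, subtract $\ln(1+z_j)$ from $\lambda_j(t)$ for $0\le t<1$, where
$$z_j=\gamma_1+\frac1\theta\Big(\gamma_2\xi+\gamma_3\zeta_j+\gamma_4\sum_{l\ne j}\zeta_l\Big),\qquad j=1,2,3.$$
The numbers $\gamma_1,\dots,\gamma_4$ will be chosen below so that the $z_j$ are small. Set $z_0=0$.

\smallskip
\emph{Fourier coordinates.} The site pattern distribution is determined by its Fourier coefficients $\hat P(\omega)$, for $\omega=(\omega_a,\omega_b,\omega_c,\omega_d)\in\mathcal G^4$. We use their standard product form \cite{ES93}. They vanish unless the entries of $\omega$ sum to $0$. In that case, label each branch of a gene tree by the sum of the entries of $\omega$ at the leaves below it. The coefficient for that gene tree is the product of $\exp(-\int\lambda_j)$ over the branches with nonzero label $j$. It follows that
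$$\hat P(\omega)=\E\big[q(\omega)(1+z_{\omega_b})\big],$$
where $q(\omega)$ is the average over gene trees of
\begin{equation}\label{eq:q}
\exp\Big(-\ell-\theta\xi\ell_0-\theta\sum_{j=1}^3\zeta_j\ell_j\Big)\in[0,1].
\end{equation}
Here $\ell$ is the total duration of the branches with nonzero label, $\ell_0$ is the number of nonzero entries of $\omega$, and $\ell_j$ for $j\geq 1$ is the total duration within $[2,3)$ of the branches labeled $j$. Each of $\ell_0,\dots,\ell_3$ lies in $[0,4]$.

Let $\omega'$ be $\omega$ with its $b$ and $c$ entries exchanged. We need $\hat P(\omega)=\hat P(\omega')$ whenever $\omega_b\ne\omega_c$. Every permutation of $\{1,2,3\}$ is an automorphism of $\mathcal G$, and the $\zeta_j$ are exchangeable. Hence $\hat P$ is unchanged when such a permutation is applied to all entries of $\omega$. Up to these permutations and the exchange itself, the vectors to consider are
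\begin{equation}\label{eq:four}
(1,1,0,0),\quad(0,1,0,1),\quad(2,1,0,3),\quad(1,1,2,2),
\end{equation}
together with $(0,1,2,3)$ and $(3,1,2,0)$. For the last two, $\omega'$ arises from $\omega$ by transposing $1$ and $2$, so the equality already holds. We are left with four linear equations in $\gamma_1,\dots,\gamma_4$, one for each vector in \eqref{eq:four}:
\begin{equation}\label{eq:system}
\E[q(\omega)z_{\omega_b}]-\E[q(\omega')z_{\omega_c}]=\E[q(\omega')-q(\omega)].
\end{equation}

\smallskip
\emph{Solving the equations.} The lineages of $a$ and $b$ coalesce before time $2$ with probability at most $\tau/N$. Given that they do not, the gene tree is exchangeable in $a,b,c$. So the right side of \eqref{eq:system} has absolute value at most $\tau/N$.

To find the coefficients on the left, fix a gene tree. The mean of \eqref{eq:q} over the signs is $e^{-\ell}\prod_{i=0}^3\cosh(\theta\ell_i)$. Inserting a factor $\xi/\theta$ multiplies this mean by $-\tanh(\theta\ell_0)/\theta$, and inserting $\zeta_j/\theta$ multiplies it by $-\tanh(\theta\ell_j)/\theta$. All these quantities are uniformly bounded.

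Now let $(\theta,\tau,N)\to(0,0,0)$. The three coalescence times converge in probability to $2,2,3$. Thus $\ell$ converges to a constant $\ell_*$, which is the same for $\omega$ and $\omega'$. In the limit there are two lineages during $(2,3)$, both labeled $\omega_d$. So for $j\ge1$, $\ell_j$ tends to $2$ if $j=\omega_d$ and to $0$ otherwise. By bounded convergence, when $\omega_b\ne0$ the linear form $\E[q(\omega)z_{\omega_b}]$ converges coefficientwise to
$$e^{-\ell_*}\big(\gamma_1-\ell_0\gamma_2-2\gamma_3\,\mathbf 1[\omega_d=\omega_b]-2\gamma_4\,\mathbf 1[\omega_d\notin\{0,\omega_b\}]\big).$$
Up to positive row factors, the matrix of \eqref{eq:system} therefore converges to
$$\begin{pmatrix}1&-2&0&0\\1&-2&-2&0\\1&-3&0&-2\\0&0&2&-2\end{pmatrix}.$$
This matrix is invertible. Indeed, for a null vector, rows 1 and 2 give $\gamma_3=0$, row 4 then gives $\gamma_4=0$, and rows 1 and 3 give $\gamma_1=\gamma_2=0$.

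Consequently there is an absolute $\varepsilon_0\in(0,1]$ such that the matrix of \eqref{eq:system} has a uniformly bounded inverse for $\theta,\tau,N\le\varepsilon_0$. Fix $N=\varepsilon_0$. With $C$ now denoting absolute constants, the solution has $|\gamma_i|\le C\tau$, so $|z_j|\le C\tau/\theta$.

\smallskip
\emph{The parameters.} For a small absolute constant $\kappa>0$, take
$$\theta=\kappa\delta_0,\qquad\tau=\kappa^2\delta_0\eta_0,$$
so that $|z_j|\le C\kappa\eta_0$. Every $\lambda_j(t)$ is then within $C\kappa\delta_0$ of $1$, and equals $1$ for $t\ge3$. For small $\kappa$ all these values lie in $[3/4,5/4]$. The rate matrices are thus valid, and the mixture is $(5,1/4)$-bounded with $t_*=4$.

The characters diagonalize all $M_{\rho v}$ and $K_v$. The nontrivial eigenvalues of $M_{\rho v}$ have the form $\exp(-\int\lambda_j)$. Those of $K_v$ are averages of $\frac14\exp(-2\int\lambda_j)$ over a coalescence time whose law is the same in all classes. Hence $\delta\le C\kappa\delta_0$. The contrasts not involving $b$ equal $I$, and the others have eigenvalues $(1+z_j)^{\pm1}$, so $\eta\le C\kappa\eta_0$. For small $\kappa$ we obtain $\delta\le\delta_0$ and $\eta\le\eta_0$.

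Finally, the substitution rate is $(\lambda_1+\lambda_2+\lambda_3)/4\ge1/2$, and both internal edges have duration at least $\tau$. Lemma \ref{lem:coal} gives $f\ge\tau/4$, so we may take $c_0=\kappa^2/4$.
\end{proof}

\section{Discussion}\label{sec:disc}

Log-det inference of a species tree does not depend on reversibility, stationarity, or population sizes being equal across the genome. Neither variation among classes nor variation among lineages biases it when acting alone. Bias arises only when the differences between lineages vary among classes, and on a tree of bounded depth it is then at most of order $\delta\eta$. Edges longer than a constant multiple of this are recovered, while at a smaller multiple the site pattern distribution may not determine the tree at all.

These statements have limits. The constants in Section \ref{sec:main} do not depend on the number of taxa or classes, but those given by our proof grow exponentially with $H$. Theorem \ref{thm:sharp} is a worst-case result, so a method tailored to a smaller model, or one that uses linkage between sites, may do better. Without a clock we recover only the unrooted tree. Also, Theorem \ref{thm:random} complements the permutation-symmetric model of \cite[Section 6]{ALR19} but does not contain it, since rates on sister edges in that model need not be conditionally independent.

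The monotonicity of $\Phi_v$ in Section \ref{sec:freq} concerns a single line of descent and makes no use of the shape of the species tree. It would be natural to use it to remove reversibility from the network results of \cite{ABR22,RBXA}. We do not know whether a threshold of order $\delta\eta$ holds for networks.

\end{document}
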